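# An exact criterion for strong convergence of relaxed methods for pseudomonotone variational inequalities without constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider variational inequalities in an infinite-dimensional separable reflexive Banach space $E$. The feasible set is cut out of a known bounded closed convex set by finitely many convex inequalities, and no constraint qualification is assumed. A relaxed method is any deterministic algorithm that sees these inequalities only through values and subgradients. For a continuous pseudomonotone operator $F$, we construct a relaxed method whose weak cluster points are always solutions. We prove that some relaxed method converges strongly on all uniquely solvable problems if and only if $F$ satisfies a strict-sign form of Browder's condition $(S)_+$. When the condition holds, our method does so. When it fails, every relaxed method is defeated by two convex quadratic constraints. If a nonzero, locally $\alpha$-Hölder, quasi-monotone operator is solvable in this strong sense, then $E$ has type $1+\alpha$. In particular, a 2-uniformly convex $E$ carries such a locally Lipschitz operator if and only if it is isomorphic to a Hilbert space.

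**Keywords:** variational inequality, relaxed projection, pseudomonotone mapping, quasi-monotone mapping, strong convergence, Rademacher type

**MSC 2020:** 47J20, 47J25, 65K15, 46B20

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and let $F:E\to E^*$. For a nonempty closed convex set $C\subset E$, the variational inequality problem asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0,\qquad \forall y\in C. \tag{1}$$

We write $\mathrm{VIP}(C,F)$ for its solution set. The feasible set is often given in the form

$$C=\{x\in B: h_j(x)\le 0,\ j=1,\dots,m\}, \tag{2}$$

where $B$ is a simple set, such as a ball, and the functions $h_j$ are convex. Since projecting onto $C$ is then expensive, Fukushima [1] proposed replacing the constraint by its linearization. He et al. [2] developed this idea into a totally relaxed subgradient extragradient method. Other Hilbert space methods that avoid projecting onto $C$ appear in [3,4].

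Mewomo and Oyewole [5] carried total relaxation over to 2-uniformly convex and uniformly smooth Banach spaces. They treat semistrictly quasi-monotone, weakly sequentially continuous operators, together with fixed point and split equilibrium conditions. Their strong convergence theorem assumes no constraint qualification. It does assume two properties of the generated sequence: a summability condition and a bound on the number of linesearch steps. This raises the question of when strong convergence can be guaranteed from the data alone, by their algorithm or by any other.

For strongly monotone Lipschitz operators on Hilbert spaces, such guarantees are available [6,7]. One might expect them much more generally, because Fejér-monotone weakly convergent methods can be converted into strongly convergent ones [8]. The counterexamples of Güler [9] and Hundal [10] only show that particular algorithms fail to converge strongly, on problems that other algorithms solve in norm.

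In this paper we answer the question for deterministic methods in infinite-dimensional separable reflexive spaces, with $B$ bounded. Call $F$ *strongly solvable* if some such method, using only values and subgradients of the $h_j$, converges in norm to the solution whenever (1)–(2) has exactly one. We prove the following.

(A) For every continuous pseudomonotone $F$, all weak cluster points of Algorithm 3.1 solve (1). Such an $F$ is strongly solvable if and only if
$$x_n\rightharpoonup a\ \text{ and }\ \langle F(x_n),x_n-a\rangle<0\ \text{ for all }n\quad\Longrightarrow\quad x_n\to a .$$
In that case Algorithm 3.1 itself achieves strong convergence (Theorem 3.6). Corollary 3.7 gives a version for continuous, weakly sequentially continuous, quasi-monotone operators that do not vanish on $C$.

(B) If a nonzero, locally $\alpha$-Hölder, quasi-monotone operator on $E$ is strongly solvable, then $E$ has type $1+\alpha$ (Theorem 3.9). Hence, if $E$ is 2-uniformly convex and not isomorphic to a Hilbert space, *no* nonzero locally Lipschitz quasi-monotone operator is strongly solvable. This includes $\ell_p$ and $L_p[0,1]$ for $1<p<2$.

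By (A), there are natural classes of problems on which one relaxed method always converges weakly while none always converges strongly. Constrained least squares with a compact injective operator is such a class (Example 4.1).

The closest negative results known to us are the following. Zhang et al. [11] show that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Their instance depends on that number, so it does not exclude convergence. Yao et al. [12] give complexity lower bounds for methods that use linearized constraints, and an impossibility theorem for a class of single-step methods. Our obstruction concerns the entire run of an arbitrary deterministic method on one instance.

Several ingredients are borrowed. The use of $(S)_+$-type conditions to pass from weak to norm convergence of approximate solutions is classical [13,14]. Our algorithm uses shrinking projections [15] and accumulated cuts [16]. The lower bound combines a resisting oracle for linear operators [17] with an oscillation argument of the kind used for the solvability complexity index [18]. For derivatives of norms and bump functions, geometric conclusions like (B) are well known [19, Chapter V]. Here $F$ need not be a derivative.

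Section 2 collects the tools. Section 3 contains the algorithm and the main theorems. Examples are given in Section 4, and Section 5 concludes.

## 2 Preliminaries

From now on, $E$ is an infinite-dimensional separable reflexive real Banach space. The symbols $\rightharpoonup$ and $\to$ denote weak and norm convergence. Continuity means norm-to-norm continuity.

The space $E$ has an equivalent norm for which $E$ and $E^*$ are both locally uniformly convex [19, Chapter II], and we use such a norm in the algorithm. It is strictly convex, and $x_n\rightharpoonup x$ together with $\|x_n\|\to\|x\|$ implies $x_n\to x$. The normalized duality mapping $J:E\to E^*$ is then a homeomorphism. Only these properties are needed, so a uniformly convex and uniformly smooth norm may be kept as it is.

The generalized projection [20] onto a nonempty closed convex set $D$ is

$$\Pi_Dx=\operatorname*{arg\,min}_{z\in D}\ \big\{\|z\|^2-2\langle Jx,z\rangle\big\}.$$

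**Lemma 2.1.** (cf. [21]) *Let $D_1\supset D_2\supset\cdots$ be nonempty bounded closed convex sets and let $\xi_k\to\xi$ in $E^*$. Then $D=\bigcap_kD_k\ne\emptyset$ and $\Pi_{D_k}J^{-1}\xi_k\to\Pi_DJ^{-1}\xi$.*

*Proof.* Weak compactness gives $D\neq\emptyset$. Denote the projections by $z_k$ and $z$. Since $z\in D_k$,
$$\limsup_k\big(\|z_k\|^2-2\langle\xi,z_k\rangle\big)\le\|z\|^2-2\langle\xi,z\rangle .$$
Every weak cluster point of $\{z_k\}$ lies in $D$, so it equals $z$ by weak lower semicontinuity. Thus $z_k\rightharpoonup z$, and the same inequality gives $\|z_k\|\to\|z\|$. $\square$

**Definition 2.2.** On a convex set $K$, the operator $F$ is

(i) *quasi-monotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in K$;

(ii) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in K$.

If no set is named, then $K=E$.

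**Lemma 2.3.** [22] *Let $K$ be nonempty, bounded, closed and convex, and let $F$ be continuous on $K$. Every $x\in K$ satisfying*
$$\langle F(y),y-x\rangle\ge0,\qquad\forall y\in K, \tag{3}$$
*belongs to $\mathrm{VIP}(K,F)$. If $F$ is pseudomonotone on $K$, such a point exists.*

The next fact is standard.

**Lemma 2.4.** *Let $F$ be continuous and quasi-monotone. If $F(x)\ne0$ and $\langle F(x),y-x\rangle\ge0$, then $\langle F(y),y-x\rangle\ge0$. In particular, $F$ is pseudomonotone on every convex set on which it has no zero.*

*Proof.* Choose $v$ with $\langle F(x),v\rangle>0$. Apply quasi-monotonicity to $x$ and $y+sv$, and let $s\downarrow0$. $\square$

**Definition 2.5.** The operator $F$ satisfies $(S_<)$ *at* $a\in E$ if $x_n\to a$ whenever $x_n\rightharpoonup a$ and $\langle F(x_n),x_n-a\rangle<0$ for all $n$. It satisfies $(S_<)$ if this holds at every $a$.

Browder's condition $(S)_+$ [13] requires the same conclusion under the weaker hypothesis $\limsup_n\langle F(x_n),x_n-a\rangle\le0$. It therefore implies $(S_<)$.

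**Lemma 2.6.** (Bessaga–Pełczyński; see [23, Chapter 1]) *A weakly null sequence that is bounded away from zero has a basic subsequence $\{d_n\}$. In particular, there are $f_n\in E^*$ with $f_n(d_n)=1$ and $f_n(d_i)=0$ for $i\ne n$, and the spaces $Y_l=\overline{\operatorname{span}}\{d_n:n>l\}$ satisfy $\bigcap_lY_l=\{0\}$.*

A Banach space has *type* $q\in(1,2]$ if there is a constant $\kappa$ such that
$$\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|^q\le \kappa\sum_i\|y_i\|^q$$
for all finite families $\{y_i\}$, where the $\varepsilon_i$ are independent symmetric signs. Type is an isomorphic invariant. It passes from a closed subspace of finite codimension to the whole space.

**Lemma 2.7.** *A 2-uniformly convex space has cotype 2* [24, Theorem 1.e.16]. *A space of type 2 and cotype 2 is isomorphic to a Hilbert space* [25].

## 3 Main result

An *instance* consists of a bounded closed convex set $B$ and convex functions $h_1,\dots,h_m:E\to\mathbb R$, bounded on bounded sets, such that the set $C$ in (2) is nonempty. The $h_j$ are then Lipschitz on bounded sets. At each point $x$ a subgradient $h_j'(x)$ is fixed. The instance is *uniquely solvable* if $\mathrm{VIP}(C,F)$ is a singleton.

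A *relaxed method* has complete knowledge of $E$, $F$, $B$ and $m$. In round $k$ it produces an iterate $x_k$ and a test point, both arbitrary deterministic functions of the earlier answers. It then receives the values and subgradients of all the $h_j$ at the test point. There is no restriction on its memory or its computations. An algorithm that uses finitely many test points per iteration is put in this form by repeating its latest iterate.

We call $F$ *strongly solvable* if some relaxed method converges in norm to the solution on every uniquely solvable instance.

Put $g=\max_jh_j$. For $\delta>0$ define

$$B_\delta=\{x:\operatorname{dist}(x,B)\le\delta\},\qquad C_\delta=\{x\in B_\delta:g(x)\le\delta\},$$

$$\Lambda_\delta(x)=\{z:h_j(x)+\langle h_j'(x),z-x\rangle\le\delta,\ j=1,\dots,m\},$$

$$H(y)=\{z:\langle F(y),z-y\rangle\le0\}.$$

By convexity, $\{g\le\delta\}\subset\Lambda_\delta(x)$ for every $x$. Since subgradients are bounded on bounded sets, we also have

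$$x_k\to x,\quad\delta_k\to\delta,\quad x\in\Lambda_{\delta_k}(x_k)\ \text{ for all }k\quad\Longrightarrow\quad g(x)\le\delta. \tag{4}$$

**Algorithm 3.1.** Fix $u\in E$ and a sequence $\{t_i\}\subset(0,1]$ that takes each of the values $1,\frac12,\frac14,\dots$ infinitely often.

**Step I:** Set $D_1=B_1$. For $k=1,2,\dots$ compute
$$x_k=\Pi_{D_k}u,\qquad y_k=x_k-t_kJ^{-1}F(x_k),$$
$$D_{k+1}=D_k\cap B_{1/k}\cap\Lambda_{1/k}(x_k)\cap H(y_k).$$
If $D_{k+1}=\emptyset$, put $N=k$, replace $k$ by $N+1$ and go to Step II.

**Step II:** Set $\delta=1/k$ and $P_1=Q_1=B_\delta$. For $i=1,2,\dots$ compute
$$v_i=\Pi_{P_i}u,\qquad \xi_i=\frac{F(v_i)}{\|F(v_i)\|},\qquad z_i=\Pi_{Q_i}J^{-1}(-\delta^{-2}\xi_i),\qquad w_i=v_i+t_i(z_i-v_i),$$
with $\xi_i=0$ if $F(v_i)=0$. If
$$\xi_i\neq0,\qquad g(v_i)\le2\delta,\qquad\langle\xi_i,v_i-z_i\rangle\le\delta^2, \tag{5}$$
put $x_k=v_i$ and go to Step III. Otherwise continue with
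$$Q_{i+1}=Q_i\cap\Lambda_{\delta/2}(z_i),\qquad P_{i+1}=\begin{cases}P_i\cap\Lambda_\delta(v_i)\cap H(w_i),& g(w_i)\le\delta,\\ P_i\cap\Lambda_\delta(v_i),& g(w_i)>\delta.\end{cases}$$

**Step III:** Increase $k$ by one and return to Step II.

Step I searches for a zero of $F$ in $C$. Step II approaches the solution set from outside $C$. If $B$ is a ball, every projection is onto the intersection of a ball with finitely many half-spaces.

In the next three lemmas, $F$ is continuous and pseudomonotone.

**Lemma 3.2.** *If Step I never ends, then $\{x_k\}$ converges in norm to a zero of $F$ in $C$. If it ends, then $F$ has no zero in $C_{1/N}$.*

*Proof.* By pseudomonotonicity, a zero of $F$ lies in $H(y)$ for every $y$. Hence $D_{k+1}$ contains all zeros of $F$ in $C_{1/k}$, which proves the second assertion.

Suppose that Step I never ends. Lemma 2.1 gives $x_k\to x\in\bigcap_kD_k$. Then $x\in B$, and $g(x)\le0$ by (4).

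Put $s=J^{-1}F(x)$ and fix $t=2^{-l}$. We have $x\in H(y_k)$ for all $k$. Passing to the limit along the indices with $t_k=t$ gives $\langle F(x-ts),s\rangle\le0$. Letting $l\to\infty$ gives $\|F(x)\|^2\le0$. $\square$

**Lemma 3.3.** *Each execution of Step II is well defined and finite.*

*Proof.* Every $Q_i$ contains $C$. By Lemma 2.3, some point satisfies (3) with $K=C_\delta$. The cut $H(w_i)$ is used only when $w_i\in C_\delta$, so every $P_i$ contains this point.

Suppose that (5) never holds. By Lemma 2.1 and (4), $v_i\to v\in\bigcap_iP_i$ and $v\in C_\delta$. Since $\delta<1/N$, Lemma 3.2 gives $F(v)\ne0$. Hence $\xi_i\to\xi=F(v)/\|F(v)\|$. A second application of Lemma 2.1 and (4) gives $z_i\to z$ with $g(z)\le\delta/2$.

Fix $t=2^{-l}$. Along the indices with $t_i=t$ we have $w_i\to w=v+t(z-v)$, and
$$g(w)\le\delta-t\delta/2<\delta .$$
So the cut $H(w_i)$ is used for all large indices of this kind, and it contains $v$. In the limit, $\langle F(v+t(z-v)),v-z\rangle\le0$. Letting $l\to\infty$ yields $\langle\xi,v-z\rangle\le0$. Thus (5) holds for large $i$, a contradiction. $\square$

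**Lemma 3.4.** *Suppose that Step I ends. Then $x_k\in C_{2/k}$ for $k>N$, and for all sufficiently large $k$,*
$$\langle F(x_k),x_k-y\rangle<0,\qquad\forall y\in C. \tag{6}$$

*Proof.* The first assertion follows from (5). Let $R=\sup_{x\in B_1}\|x\|$, let $M>0$ be a Lipschitz constant of $g$ on $B_1$, and put $\sigma=\min\{1,1/(2M)\}$.

Let $\delta=1/k$ and let $i$ be the index at which Step II returns $x_k$. The point $z_i$ minimizes $\delta^2\|z\|^2+2\langle\xi_i,z\rangle$ on $Q_i$. Together with (5), this gives
$$\langle\xi_i,x_k-z\rangle\le\delta^2(1+R^2/2),\qquad\forall z\in Q_i .$$
If $y\in C$ and $\|e\|\le\sigma\delta$, then $y+e\in B_\delta$ and $g(y+e)\le\delta/2$, so $y+e\in Q_i$. Taking the supremum over $e$ and using $\|\xi_i\|=1$, we obtain
$$\langle\xi_i,x_k-y\rangle\le\delta^2(1+R^2/2)-\sigma\delta .$$
The right-hand side is negative for small $\delta$. $\square$

The next lemma turns a failure of $(S_<)$ into a failure of every relaxed method.

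**Lemma 3.5.** *Let $F$ be continuous and pseudomonotone on the open ball $O$ with centre $a$ and radius $\rho$, and let $B=\overline O$. Suppose that*
$$d_n\rightharpoonup0,\qquad 0<r<\|d_n\|<\rho,\qquad\langle F(a+d_n),d_n\rangle<0\quad\text{for all }n. \tag{7}$$
*Then there is a continuous convex quadratic function $h_1$ with the following property. For every relaxed method there is a compact linear operator $L:E\to\ell_2$, $\|L\|\le1$, such that with $h_2(x)=\|L(x-a)\|^2$:*

(i) *the set $\{h_1\le0,\ h_2\le0\}$ is a point or a segment, contains $a$, and lies in $O$;*

(ii) *the instance $(B,h_1,h_2)$ has a unique solution $x^*$;*

(iii) *the iterates of the method satisfy $\limsup_k\|x_k-x^*\|\ge r/2$.*

*This remains true if the method knows $a$ and $h_1$ and may ask in each round for $Lv$ and $L^*y$, with $v\in E$ and $y\in\ell_2$ of its choice.*

*Proof.* Two such questions determine $h_2(x)$ and $h_2'(x)=2L^*L(x-a)$. It therefore suffices to treat the stronger kind of method. In round $k$ it produces $x_k$ and a question $(v_k,y_k)$, depending only on earlier answers.

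*The first constraint.* Pass to a subsequence as in Lemma 2.6. Since the spaces $Y_l$ decrease to $\{0\}$,
$$\text{every finite-dimensional subspace }V\text{ satisfies }V\cap Y_l=\{0\}\text{ for large }l. \tag{8}$$
With $\gamma_n=2^{-n}(1+\|f_n\|)^{-2}$, define
$$A(d)=\sum_n\gamma_nf_n(d)^2,\qquad b(d)=\sum_n\gamma_nf_n(d),\qquad h_1(a+d)=A(d)-b(d).$$
If $A(d)>0$ and $b(d)>0$, put $c(d)=\dfrac{b(d)}{A(d)}\,d$. The set $\{h_1\le0\}$ then meets the line $a+\mathbb Rd$ exactly in the segment $[a,a+c(d)]$.

Let $\mathcal G$ be the set of all such $d$ for which
$$r<\|c(d)\|<\rho\qquad\text{and}\qquad\langle F(a+c(d)),c(d)\rangle<0 .$$
This set is open. It contains every $d_n$, because $A(d_n)=b(d_n)=\gamma_n$. Choose open balls $U_n$ centred at $d_n$ with $\overline{U_n}\subset\mathcal G$.

*The kernels.* Write $\ell_2=Z_0\oplus Z_1$ as an orthogonal sum of two infinite-dimensional subspaces. Since $E/Y_0$ is separable, countably many functionals separate its points. Hence there is a compact operator $L_0:E\to Z_0$ with $\|L_0\|\le1/2$ and $\ker L_0=Y_0$.

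Let $V_k=\operatorname{span}\{v_1,\dots,v_k\}$, with $V_0=\{0\}$. We construct integers $l_k,n_k$, vectors $s_k\in U_{n_k}$ and operators $L_k$ such that
$$M_k:=\ker L_k=\mathbb Rs_k+Y_{l_k},\qquad M_k\cap V_k=\{0\}. \tag{9}$$
Start with $l_0=n_0=1$ and $s_0=d_1$. In round $k\ge1$, given $x_k,v_k,y_k$, proceed as follows.

- If $\|x_k-a\|>r/2$, call the round a *reset*. Put $n_k=l_{k-1}+1$ and choose $s_k\in(U_{n_k}\cap Y_{l_{k-1}})\setminus V_k$.
- Otherwise put $n_k=n_{k-1}$ and choose $s_k\in(U_{n_k}\cap M_{k-1})\setminus V_k$ with $\|s_k-s_{k-1}\|<2^{-k}$.

Both choices are possible, because a nonempty relatively open subset of an infinite-dimensional subspace cannot lie in $V_k$.

By (8), choose $l_k>l_{k-1}$ with $Y_{l_k}\cap(V_k+\mathbb Rs_k)=\{0\}$, and put $M_k=\mathbb Rs_k+Y_{l_k}$. This is a closed subspace of finite codimension in $M_{k-1}$. If $ts_k+y\in V_k$ with $y\in Y_{l_k}$, then $y=0$, and so $t=0$. Hence $M_k\cap V_k=\{0\}$.

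*The operators.* Write $M_{k-1}=M_k\oplus X$ with $\dim X<\infty$. The subspace $M_k+V_{k-1}$ is closed, and it meets $X$ trivially because $M_{k-1}\cap V_{k-1}=\{0\}$. By the Hahn–Banach theorem, there are finitely many functionals that vanish on $M_k+V_{k-1}$ and separate the points of $X$.

Use small multiples of these functionals as coefficients of suitable orthonormal vectors in $Z_1$. This gives a finite-rank operator $R_k:E\to Z_1$ with
$$\|R_k\|\le2^{-k-1},\qquad R_kV_{k-1}=\{0\},\qquad M_{k-1}\cap\ker R_k=M_k,$$
whose range is orthogonal to $y_1,\dots,y_{k-1}$ and to the ranges of $R_1,\dots,R_{k-1}$. Put $L_k=L_{k-1}+R_k$. Orthogonality of the ranges gives $\ker L_k=M_k$, so (9) holds. Answer the question with $(L_kv_k,L_k^*y_k)$.

The operators $L_k$ converge in norm to a compact operator $L$ with $\|L\|\le1$. By orthogonality, $\ker L=\bigcap_kM_k$. For $j>k$ we have $R_jv_k=0$ and $R_j^*y_k=0$. All the answers are therefore correct for $L$, and $\{x_k\}$ is the run of the method on this single operator. Note that $\{h_2\le0\}=a+\ker L$.

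**Case 1.** There are infinitely many resets. At a reset, $M_k\subset Y_{l_{k-1}}$. Since $l_k\to\infty$, we get $\ker L=\{0\}$. Hence $C=\{a\}$ and $x^*=a$, while $\|x_k-a\|>r/2$ infinitely often.

**Case 2.** There are finitely many resets. Then $n_k$ is eventually constant and $s_k\to s\in\mathcal G$. The spaces $M_k$ are closed and decreasing, so $s\in\ker L$. By (9), a two-dimensional subspace of $\ker L$ would meet every $Y_{l_k}$ nontrivially, contrary to (8). Thus $\ker L=\mathbb Rs$ and $C=[a,x^*]\subset O$, where $x^*=a+c(s)$.

For $x\in C\setminus\{x^*\}$ we have $\langle F(x^*),x-x^*\rangle>0$. So $x^*$ is a solution, and by pseudomonotonicity $x$ is not. Finally, $\|x^*-a\|>r$, whereas $\|x_k-a\|\le r/2$ for all large $k$. This proves (iii). $\square$

**Theorem 3.6.** *Let $E$ be an infinite-dimensional separable reflexive Banach space, and let $F:E\to E^*$ be continuous and pseudomonotone. On every instance, Algorithm 3.1 generates a bounded sequence whose weak cluster points belong to $\mathrm{VIP}(C,F)$. In particular, it converges weakly to the solution of every uniquely solvable instance. Moreover, the following are equivalent:*

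(a) *$F$ satisfies $(S_<)$;*

(b) *on every instance, Algorithm 3.1 satisfies $\operatorname{dist}(x_k,\mathrm{VIP}(C,F))\to0$;*

(c) *$F$ is strongly solvable;*

(d) *some relaxed method converges in norm to the solution of every uniquely solvable instance with two convex quadratic constraints.*

*Proof.* By Lemma 3.3 the sequence is well defined, and it lies in $B_1$. If Step I never ends, it converges in norm to a solution by Lemma 3.2.

Suppose that Step I ends, and let $x_{k_n}\rightharpoonup q$. Since $x_k\in C_{2/k}$, weak lower semicontinuity of $g$ and of $\operatorname{dist}(\cdot,B)$ gives $q\in C$. For $y\in C$, inequality (6) and quasi-monotonicity give $\langle F(y),y-x_k\rangle\ge0$ for large $k$. Hence $q$ satisfies (3) with $K=C$, and $q\in\mathrm{VIP}(C,F)$ by Lemma 2.3.

(a)$\Rightarrow$(b). Taking $y=q$ in (6), we see that $(S_<)$ forces $x_{k_n}\to q$. Thus every subsequence of $\{x_k\}$ has a further subsequence that converges in norm to a solution. This gives (b).

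(b)$\Rightarrow$(c)$\Rightarrow$(d). These hold because Algorithm 3.1 is a relaxed method.

(d)$\Rightarrow$(a). Suppose that $(S_<)$ fails at $a$ along a sequence $\{a+d_n\}$. A subsequence of $\{d_n\}$ satisfies (7) for suitable $r$ and $\rho$. Lemma 3.5 then contradicts (d). $\square$

The criterion extends to quasi-monotone operators under the weak continuity hypothesis used in [5].

**Corollary 3.7.** *Let $F$ be continuous, quasi-monotone and weakly sequentially continuous. Consider only instances for which $F$ has no zero in $C$. There is a relaxed method that is bounded and has only solutions as weak cluster points on all of them. A relaxed method converging in norm to the solution on all the uniquely solvable ones exists if and only if $(S_<)$ holds at every $a$ with $F(a)\ne0$.*

*Proof.* Omit Step I and start Step II with $k=1$. Let its loop also return $x_k=v_i$ in two further situations: when $P_{i+1}=\emptyset$, and when $g(v_i)\le2\delta$ and $\|F(v_i)\|\le\delta$. In an infinite loop all the $P_i$ would be nonempty, and the limit $v\in C_\delta$ would satisfy $F(v)\ne0$. The rest of the proof of Lemma 3.3 uses no monotonicity, so the loop is finite.

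There is $\delta_0>0$ such that $\|F\|>\delta_0$ on $C_{2\delta_0}$. Otherwise there would be points $q_n\in C_{2/n}$ with $F(q_n)\to0$, and a weak cluster point of them would be a zero of $F$ in $C$.

For $\delta\le\delta_0$, Lemma 2.4 shows that $F$ is pseudomonotone on $C_\delta$, so neither new exit occurs. The proof of Lemma 3.4 then gives (6). The positive assertions follow as in Theorem 3.6, where the argument from (6) uses only quasi-monotonicity and, for norm convergence, $(S_<)$ at points of $C$.

Conversely, let $(S_<)$ fail at $a$ along $\{x_n\}$, with $F(a)\ne0$. We may assume $\inf_n\|x_n-a\|>0$. Choose an open ball $O$ about $a$ on which $F$ has no zero, and $t\in(0,1)$ such that $d_n=t(x_n-a)$ satisfies $a+d_n\in O$ for all $n$. If $\langle F(a+d_n),d_n\rangle\ge0$, Lemma 2.4 would give $\langle F(x_n),x_n-a\rangle\ge0$, which is false. Hence Lemma 3.5 applies, and its feasible sets lie in $O$. $\square$

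We now turn to the consequences for the geometry of $E$.

**Lemma 3.8.** *Let $Y$ be a Banach space and $0<\alpha\le1$. Suppose that an $\alpha$-Hölder map $G$ from the unit sphere of $Y$ to $Y^*$ satisfies $\langle G(y),y\rangle\ge c>0$ for all unit vectors $y$. Then $Y$ has type $1+\alpha$.*

*Proof.* Let $K_0$ be a bound for $\|G\|$ and $K_1$ a Hölder constant. Extend $G$ by $G(0)=0$ and $G(y)=\|y\|^\alpha G(y/\|y\|)$. For $0<\|y\|\le\|z\|$ we have
$$\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le\frac{2\|y-z\|}{\|z\|},\qquad\|z\|^\alpha-\|y\|^\alpha\le\|y-z\|^\alpha .$$
The extension is therefore $\alpha$-Hölder on $Y$ with constant $K=2^\alpha K_1+K_0$. It also satisfies $\langle G(y),y\rangle\ge c\|y\|^{1+\alpha}$.

Let $X=\sum_i\varepsilon_iy_i$. Since $X-\varepsilon_iy_i$ is independent of $\varepsilon_i$,
$$c\,\mathbb E\|X\|^{1+\alpha}\le\mathbb E\langle G(X),X\rangle=\sum_i\mathbb E\big[\varepsilon_i\langle G(X)-G(X-\varepsilon_iy_i),y_i\rangle\big]\le K\sum_i\|y_i\|^{1+\alpha}.\qquad\square$$

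**Theorem 3.9.** *Let $E$ be an infinite-dimensional separable reflexive Banach space and $0<\alpha\le1$. Let $F:E\to E^*$ be quasi-monotone, locally $\alpha$-Hölder and not identically zero. If $F$ is strongly solvable, or merely satisfies condition* (d) *of Theorem 3.6, then $E$ has type $1+\alpha$.*

*Proof.* Choose $a,v\in E$ with $\langle F(a),v\rangle=2$. Choose an open ball $O$ with centre $a$ and radius $\rho$ on which $F$ is $\alpha$-Hölder and $\langle F(\cdot),v\rangle\ge1$. By Lemma 2.4, $F$ is pseudomonotone on $O$. By Lemma 3.5, the set
$$\Sigma=\{d:\rho/4<\|d\|<\rho,\ \langle F(a+d),d\rangle<0\}$$
contains no weakly null sequence.

The weak topology is metrizable on bounded subsets of $E$, so $0$ is not in the weak closure of $\Sigma$. Thus there are $\varphi_1,\dots,\varphi_l\in E^*$ and $\eta>0$ such that $\max_i|\varphi_i(d)|\ge\eta$ for all $d\in\Sigma$. Put $Y=\bigcap_i\ker\varphi_i$, and fix $\tau>0$ with
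$$\tau\|v\|<\rho/4,\qquad\tau\max_i|\varphi_i(v)|<\eta .$$

For a unit vector $y\in Y$, let $d(y)=\frac\rho2y-\tau v$. Then $\rho/4<\|d(y)\|<\rho$ and $d(y)\notin\Sigma$. Consequently $\langle F(a+d(y)),d(y)\rangle\ge0$, which means that
$$\frac\rho2\,\langle F(a+d(y)),y\rangle\ge\tau\langle F(a+d(y)),v\rangle\ge\tau .$$
Lemma 3.8 applies to $G(y)=F(a+d(y))|_Y$. So $Y$ has type $1+\alpha$. Since $Y$ has finite codimension, so does $E$. $\square$

**Corollary 3.10.**

(i) *An infinite-dimensional separable 2-uniformly convex Banach space carries a nonzero, locally Lipschitz, quasi-monotone, strongly solvable operator if and only if it is isomorphic to a Hilbert space.*

(ii) *Let $1<p<\infty$ and $0<\alpha\le1$. The spaces $\ell_p$ and $L_p[0,1]$ carry a nonzero, locally $\alpha$-Hölder, quasi-monotone, strongly solvable operator if and only if $\alpha\le p-1$.*

*Proof.* For (ii), disjointly supported unit vectors show that these spaces have no type larger than $p$. Theorem 3.9 therefore gives $\alpha\le p-1$.

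Conversely, consider the monotone operator $F(x)=|x|^{p-1}\operatorname{sgn}x$. It is $(p-1)$-Hölder for $p\le2$ and Lipschitz on bounded sets for $p\ge2$. If $\langle F(x_n),x_n-a\rangle<0$, then $\|x_n\|<\|a\|$ by Hölder's inequality. Uniform convexity now yields $(S_<)$, and Theorem 3.6 applies.

For (i), necessity follows from Theorem 3.9 and Lemma 2.7. Sufficiency is the case $p=2$ of (ii), transported by an isomorphism. $\square$

**Remark 3.11.** In [5], the feasible set is $\{g\le0\}$ and the $h_j$ have Lipschitz derivatives. If $E$ is 2-uniformly convex but not isomorphic to a Hilbert space, a bounded set of this form *never* satisfies Slater's condition.

Indeed, suppose that $g(w)=-c<0$ and that $\{g\le0\}$ lies in the open ball of radius $R/2$ about $w$. Convexity gives $g(w+Ry)\ge c$ whenever $\|y\|=1$. The map
$$G(y)=\sum_j\max\{h_j(w+Ry),0\}\,h_j'(w+Ry)$$
is Lipschitz on the unit sphere, and the subgradient inequality gives $\langle G(y),Ry\rangle\ge c^2$. This contradicts Lemmas 3.8 and 2.7.

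## 4 Examples

Since the results concern infinite-dimensional limits, the examples are analytic rather than numerical.

**Example 4.1.** Let $E=\ell_2$ and $F(x)=Tx-f$, where $T$ is bounded, linear and monotone, and $F\not\equiv0$. Then *$F$ is strongly solvable if and only if $0$ is not in the essential spectrum of $T+T^*$.*

Suppose first that $0$ is not in the essential spectrum. If $d_n\rightharpoonup0$ and $\langle F(a+d_n),d_n\rangle<0$, then $\langle Td_n,d_n\rangle\to0$. Hence $(T+T^*)d_n\to0$, and Weyl's criterion gives $d_n\to0$. So $(S_<)$ holds.

Otherwise there are unit vectors $e_n\rightharpoonup0$ with $\langle Te_n,e_n\rangle\to0$. Choose $a,v$ with $\langle F(a),v\rangle=1$, and put
$$\beta_n=\langle F(a)+Te_n,e_n\rangle,\qquad\tau_n=2|\beta_n|+1/n,\qquad d_n=e_n-\tau_nv .$$
Then $\tau_n\to0$, and $\langle F(a+d_n),d_n\rangle=\beta_n-\tau_n(1+o(1))<0$ for large $n$. So $(S_<)$ fails.

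In particular, let $K$ be compact and injective, and consider minimizing $\|Kx-y\|^2$ over the set (2). Here $T=K^*K$, and every instance is uniquely solvable. Algorithm 3.1 converges weakly to the minimizer on all instances. No relaxed method converges to it strongly on all of them.

**Example 4.2.** Let $E=\ell_p$ with $1<p<2$, and let $F(x)=x$ be the inclusion of $E$ into $E^*$. This operator is strictly monotone, Lipschitz and weakly sequentially continuous. With $\{e_n\}$ the unit vector basis, take
$$a=e_1,\qquad\tau_n=2n^{1-2/p},\qquad d_n=n^{-1/p}(e_{n+1}+\dots+e_{2n})-\tau_ne_1 .$$
Then $d_n\rightharpoonup0$, $\|d_n\|\to1$, and $\langle F(a+d_n),d_n\rangle=\tau_n(\tau_n-\tfrac12)<0$ for large $n$.

By Lemma 3.5, every relaxed method fails to converge strongly to the solution for some feasible set defined by two convex quadratics. This remains so when the method is given a feasible starting point. The space, the operator and the constraint functions all meet the hypotheses placed on them in [5]. Those hypotheses alone therefore cannot guarantee strong convergence of any relaxed method.

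**Example 4.3.** Let $E=\ell_2$, and let $F$ be continuous and pseudomonotone but violate $(S_<)$. With the data of Lemma 3.5, define
$$T(x)=P_{\{h_1\le0\}}\big(x-L^*L(x-a)\big),$$
where $P$ denotes the metric projection. This is a composition of two firmly nonexpansive maps with the common fixed point $a$. Hence $T$ is nonexpansive and $\operatorname{Fix}(T)=C$. One evaluation of $T$ costs two questions.

Consequently, no deterministic algorithm that accesses $T$ only by evaluation solves in norm all uniquely solvable problems $\mathrm{VIP}(\operatorname{Fix}(T),F)$ with $T$ nonexpansive. By Example 4.1, the strong monotonicity assumed in hybrid steepest descent [6] cannot simply be weakened to strict monotonicity, even if the algorithm is changed.

## 5 Conclusion

For continuous pseudomonotone operators on infinite-dimensional separable reflexive spaces, uniquely solvable problems with bounded feasible sets can always be solved weakly from linearized constraints. Deterministic methods can solve all of them strongly exactly when $(S_<)$ holds, and one algorithm achieves this for every such operator. For nonzero locally Lipschitz quasi-monotone operators on a 2-uniformly convex space, strong solvability forces the space to be isomorphic to a Hilbert space.

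**Remark 5.1.**

(i) The negative results are worst-case statements over the constraints. They do not apply to methods that can project onto $C$, or to classes of instances restricted by a constraint qualification. Randomized methods are not treated.

(ii) Algorithm 3.1 stores a growing number of half-spaces, and no rate of convergence is claimed.

(iii) Corollary 3.10(ii) shows that the exponent in Theorem 3.9 is sharp. We do not know whether type $1+\alpha$ suffices for the existence of such an operator in every separable reflexive space.

## References

[1] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Program. **35** (1986), 58–70.

[2] S. He, T. Wu, A. Gibali, and Q.-L. Dong, *Totally relaxed, self-adaptive algorithm for solving variational inequalities over the intersection of sub-level sets*, Optimization **67** (2018), 1487–1504.

[3] J. Y. Bello Cruz and R. Díaz Millán, *A relaxed-projection splitting algorithm for variational inequalities in Hilbert spaces*, arXiv:1312.3921.

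[4] R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640.

[5] O. T. Mewomo and O. K. Oyewole, *An iterative approximation of common solutions of split generalized vector mixed equilibrium problem and some certain optimization problems*, Demonstr. Math. **54** (2021), DOI: 10.1515/dema-2021-0019.

[6] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim. **25** (2004), 619–655.

[7] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013** (2013), 942315.

[8] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

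[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[11] H. Zhang, L. Chen, J. Xu, and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.

[12] Y. Yao, L. O. Jolaoso, Y. Shehu, and J.-C. Yao, *Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds*, arXiv:2609.32981.

[13] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. **9** (1983), 1–39.

[14] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math. **3** (1969), 510–585.

[15] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

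[16] M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl. **60** (2015), 141–150.

[17] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.

[18] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel, *Computing spectra – on the solvability complexity index hierarchy and towers of algorithms*, arXiv:1508.03280.

[19] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[20] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[21] T. Ibaraki, Y. Kimura, and W. Takahashi, *Convergence theorems for generalized projections and maximal monotone operators in Banach spaces*, Abstr. Appl. Anal. **2003** (2003), 621–629.

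[22] J.-C. Yao, *Variational inequalities with generalized monotone operators*, Math. Oper. Res. **19** (1994), 691–705.

[23] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[24] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[25] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. **44** (1972), 583–595.
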